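# Pseudo-marginal online smoothing is stable if and only if the model forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online approximation of marginals and additive functionals under path measures whose transition densities can only be estimated. The densities and their estimates may be negative and unbounded; we assume only second moments. We prove a dichotomy. If the model forgets perturbations exponentially fast, then a particle algorithm with $N$ particles, linear cost and constant memory estimates the marginals with mean squared error $\mathcal O(1/N+\varepsilon^2)$, uniformly in the time $n$, and additive functionals with mean squared error $\mathcal O(n/N+n^2/N^2+n^2\varepsilon^2)$. Here $\varepsilon$ is the bias of the density estimates. If the model does not forget, then the local minimax risk for the marginals is unbounded in time, for every algorithm and every finite number of estimates per time step. Forgetting is also necessary and sufficient for the bias bounds that Gloaguen, Le Corff and Olsson obtained under strong mixing. The algorithm gives each particle a fixed number of parents, and an exactly solvable example shows that our condition on this number is asymptotically sharp up to a factor $\pi/2$.

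## 1. Introduction

Let $(\mathsf X_n,\mathcal X_n,\mu_n)_{n\in\mathbb N}$ be probability spaces and put $\chi=\mu_0$. Given real measurable functions $\ell_n$ on $\mathsf X_n\times\mathsf X_{n+1}$, define the kernels $\mathbf L_n(x,dx')=\ell_n(x,x')\,\mu_{n+1}(dx')$ and the path measures
$$
\phi_{0:n}(dx_{0:n})=Z_n^{-1}\,\chi(dx_0)\prod_{m=0}^{n-1}\mathbf L_m(x_m,dx_{m+1}),\qquad Z_n=\chi\mathbf L_0\cdots\mathbf L_{n-1}1 . \tag{1.1}
$$
We wish to approximate online the last marginal $\phi_n$ of $\phi_{0:n}$ and the expectations $\phi_{0:n}h_n$ of additive functionals
$$
h_n(x_{0:n})=\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}). \tag{1.2}
$$
In a hidden Markov model these are the problems of filtering and additive smoothing. In the *pseudo-marginal* setting, $\ell_n$ cannot be evaluated, but random estimates of its values can be generated.

Gloaguen, Le Corff and Olsson [14] extended the PaRIS algorithm [22] to this setting. They assume positive estimates, bounded importance weights and exact sampling from a pseudo-marginal backward kernel. Under strong mixing, which requires $\ell_n$ to be bounded away from zero and infinity, they bound the asymptotic variance by $\mathcal O(n)$ and the asymptotic bias by $\mathcal O(n\varepsilon)$. For tractable, strongly mixing densities, nonasymptotic mean squared errors of order $n/N+n^2/N^2$ are given in [7, 11]. This leaves two questions.

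The first is *which estimates can be used*. Many unbiased estimates take negative values, for instance the parametrix estimates of diffusion densities [1], and in general they cannot be made nonnegative [15]. Carrying the signs along the particle paths makes the variance grow exponentially in $n$. Wald's trick [13] draws further estimates until all weights are positive, at a cost per particle that grows with $N$. Martin et al. [21] combine it with a self-normalised backward importance sampling step, which is biased for a fixed number of backward draws.

The second is *which models can be handled at all*. Stability theory for sequential Monte Carlo (SMC) offers many sufficient conditions, all for nonnegative kernels; see [9, 24] and the recent perturbation theory of Del Moral and Gerber [8]. We know of no condition that has been proved necessary for every algorithm.

We answer both questions for square-integrable models.

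- We construct an $\mathcal O(N)$ online smoother for signed densities and signed, possibly biased estimates. Under exponential forgetting it satisfies the nonasymptotic bounds stated in the abstract, for all $n$ and $N$ (Theorem 4.1).
- We prove that exponential forgetting is necessary (Theorem 4.2). With $Q$ estimates per time step, the time-uniform local minimax risk for the marginals is either $\mathcal O(1/Q)$ or infinite for every $Q$. No intermediate rate occurs.
- We show that the same condition characterises the models satisfying the $\mathcal O(\varepsilon)$ and $\mathcal O(n\varepsilon)$ bias bounds of [14].

Several ingredients have precedents. Weighting a particle against several parents is the idea of independent and marginal particle filters [18, 17] and of partial mixture importance sampling [12]. Propagating a second, derivative weight is as in [23]. Cancellation of opposite signs is an established device in quantum Monte Carlo [2] and neutron transport [4]; for an analysis on finite state spaces, see [19]. Our stability proof uses a strong and a weak norm, in the spirit of [16]. The necessity proof ends with an argument of Datko [6], and its theme, that robustness forces a spectral gap, is familiar from dynamical systems [20].

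Section 2 defines the models and the forgetting condition. Section 3 presents the algorithm, Section 4 the theorems, and Section 5 the solvable example. Appendices A–C contain the proofs.

## 2. Preliminaries

We write $\|\nu\|$ for the total variation norm of a signed measure, $\|f\|_\infty$ for the supremum norm of a function, and $\|\mathbf K\|=\sup_x\|\mathbf K(x,\cdot)\|$ for a kernel. For a function on $\mathsf X_n$, $\|f\|_2$ is its norm in $L^2(\mu_n)$. Throughout, additive functionals satisfy $\|\tilde h_m\|_\infty\le1$ for all $m$.

### 2.1. Model and aim

We consider models of the following kind.

**(H1)** For all $n$, $Z_n\neq0$. With $\lambda_n=Z_{n+1}/Z_n$, there is $\kappa<\infty$ such that $\sup_x\|\ell_n(x,\cdot)\|_2\le\kappa|\lambda_n|$ for all $n$.

Define
$$
\mathbf A_{m,n}=\frac{\mathbf L_m\cdots\mathbf L_{n-1}}{\lambda_m\cdots\lambda_{n-1}},\qquad \mathbf D_{m,n}f=\mathbf A_{m,n}(f-\phi_nf),\qquad m\le n,
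$$
with $\mathbf A_{n,n}$ the identity. Then $\phi_m\mathbf A_{m,n}=\phi_n$ and $\phi_m\mathbf D_{m,n}=0$, so that
$$
\mathbf D_{m,n}=\mathbf D_{m,k}\mathbf D_{k,n},\qquad m\le k\le n. \tag{2.1}
$$
The kernel $\mathbf D_{m,n}$ is the derivative of $\phi_n$ with respect to $\phi_m$. It is also the kernel appearing in the asymptotic variance of particle filters. We say that the model *forgets* if the following holds.

**(H2)** There are $c<\infty$ and $\rho\in(0,1)$ such that $\|\mathbf D_{m,n}\|\le c\rho^{n-m}$ for all $m\le n$.

### 2.2. Examples

For nonnegative models, strong mixing can be replaced by a local condition. Criteria of this type are known [10, 24, 8]; we prove the version that we need in Appendix C.

**Proposition 2.1.** *Suppose that $0\le\ell_n\le\sigma_+<\infty$ for all $n$. Suppose also that for every $\alpha\in(0,1)$ there are $\sigma_\alpha>0$ and sets $\mathsf C_n\in\mathcal X_n$ such that, for all $n$, $\mu_n(\mathsf C_n)\ge1-\alpha$ and $\ell_n\ge\sigma_\alpha$ on $\mathsf C_n\times\mathsf C_{n+1}$. Then $\inf_n\lambda_n>0$, and (H1) and (H2) hold.*

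**Example 1 (diffusions on $\mathbb R^d$).** Let $X$ be a uniformly elliptic diffusion with initial law $\chi$, whose coefficients are bounded and have bounded continuous first derivatives. Its unit-time transition density $q(x,x')$ is bounded above, and is bounded away from zero when $|x-x'|$ is bounded [3].

Suppose that we observe $X_n$, $n\ge1$, with additive noise of density $g$, and that the record $(y_n)$ has bounded increments. Take $\mu_n(dx)=g(y_n-x)\,dx$ for $n\ge1$ and $\ell_n=q$. Then (1.1) is the joint-smoothing distribution. Proposition 2.1 applies with $\mathsf C_n$ a large ball centred at $y_n$ (at $y_1$ for $n=0$). Strong mixing fails.

**Example 2 (signed kernels).** Let the spaces and the kernel $\mathbf L$ be independent of $n$, with $\sup_x\|\ell(x,\cdot)\|_2<\infty$ and $Z_n\ne0$ for all $n$. Suppose that, for some real $\lambda\ne0$, $\lambda^{-n}\mathbf L^n$ converges geometrically in norm to a rank-one kernel $g(x)\phi(dx')$ with $\phi1=1$ and $\chi g\neq0$. Then $Z_n/\lambda^n\to\chi g$ and $\phi_n\to\phi$ geometrically. Substituting in the definition of $\mathbf D_{m,n}$ gives (H2), and (H1) holds since $\lambda_n\to\lambda$.

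## 3. A signed pseudo-marginal smoother

### 3.1. Estimates

Let $\mathbf P_n(x,dx')=p_n(x,x')\,\mu_{n+1}(dx')$ be a Markov proposal kernel with a tractable density $p_n>0$. The choice $p_n\equiv1$ is allowed. We assume that we can sample from $\mathbf P_n$ and $\mu_n$.

An *estimation scheme* consists of Markov kernels $\mathbf R_n$ and real measurable functions $\ell_n\langle z\rangle(x,x')$. It estimates $\ell_n(x,x')$ by $\ell_n\langle\zeta\rangle(x,x')$, where $\zeta\sim\mathbf R_n(x,x',\cdot)$. Let $\ell_n^\varepsilon(x,x')$ be the mean of this estimate and $\mathbf L_n^\varepsilon$ the corresponding kernel.

**(H3)** There are $\kappa'<\infty$ and $\varepsilon\in[0,1]$ such that, with $\kappa$ as in (H1) and for all $n$ and $x$,
$$
\int\mathbb E\big[\ell_n\langle\zeta\rangle(x,x')^2\big]\,\mu_{n+1}(dx')\le\kappa^2\lambda_n^2,\qquad
\int\frac{\mathbb E\big[\ell_n\langle\zeta\rangle(x,x')^2\big]}{p_n(x,x')}\,\mu_{n+1}(dx')\le\kappa'^2\lambda_n^2,
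$$
and $\|\mathbf L_n^\varepsilon-\mathbf L_n\|\le\varepsilon|\lambda_n|$.

In Example 1, the randomised parametrix expansion gives a signed unbiased estimate of $q$ that is uniformly bounded and has bounded expected cost. This follows from [5, Section 3.1, equation (5)]. So (H3) holds there with $p_n\equiv1$ and $\varepsilon=0$. For that model, [5] also constructs nonnegative estimates, but no such reduction exists in general.

**Remark 3.1.** We sharpen the obstruction of [15] to the present setting. Consider a procedure that uses a random number $T$ of i.i.d. draws from a law $P$ and returns $W\ge0$. Suppose that $\mathbb EW$ is the mean of $P$ whenever that mean lies in $[1/2,1]$ and the second moment is at most $2$. Then, under $P=\delta_1$, either $\mathbb EW^2=\infty$ or $\mathbb ET=\infty$.

Indeed, the law $(1-t)\delta_1+t\delta_{-1/\sqrt t}$ is admissible for small $t$. Its mean $1-t-\sqrt t$ is therefore at least $\mathbb E_{\delta_1}[W(1-t)^T]$. Hence
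$$
\sqrt t\le\mathbb E_{\delta_1}[W\min(1,tT)]\le(\mathbb E_{\delta_1}W^2)^{1/2}\,\big(\mathbb E_{\delta_1}\min(1,tT)^2\big)^{1/2}.
$$
If both moments were finite, the right-hand side would be $o(\sqrt t)$ by dominated convergence.

### 3.2. Updating with several parents

Each particle carries two real weights: $\omega$ for filtering and $\psi$ for smoothing. The ratio $\psi/\omega$ corresponds to the backward statistic of the PaRIS, but we never form it for an individual particle. We store the pair as a dual number $w=\omega+\iota\psi$, where $\iota^2=0$, and write $\operatorname{Re}w=\omega$ and $\operatorname{Du}w=\psi$. The point of this notation is the identity
$$
\prod_{m<n}(1+\iota\tilde h_m)=1+\iota h_n .
$$

The algorithm has parameters $N,M,K\in\mathbb N_{>0}$ and $R\ge1$. Put $|w|=(\omega^2+\psi^2/K^2)^{1/2}$. For a finite weighted sample $(\xi_n^i,w_n^i)_i$, let
$$
\gamma_n=\sum_iw_n^i\delta_{\xi_n^i},\qquad S_n=\sum_i|w_n^i|,\qquad\Omega_n=\sum_i\omega_n^i .
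$$

**Algorithm 1 (one update).** If $S_n=0$, keep all weights equal to zero. Otherwise, independently for $i=1,\dots,N$:

1. Draw i.i.d. indices $J_1,\dots,J_M$ with $\mathbb P(J_j=k)=|w_n^k|/S_n$. Put $x_j=\xi_n^{J_j}$ and $u_j=w_n^{J_j}/|w_n^{J_j}|$.
2. Draw $\xi\sim\mathbf P_n(x_1,\cdot)$, and then independently $\zeta_j\sim\mathbf R_n(x_j,\xi,\cdot)$ for $j=1,\dots,M$.
3. Set $\xi_{n+1}^i=\xi$ and
$$
w_{n+1}^i=\frac{S_n}{N}\,\frac{\sum_{j=1}^M\ell_n\langle\zeta_j\rangle(x_j,\xi)\,\big(1+\iota\tilde h_n(x_j,\xi)\big)\,u_j}{\sum_{j=1}^Mp_n(x_j,\xi)} .
$$

Contributions of opposite sign cancel in the numerator. For $M=1$, positive estimates and $\tilde h_n\equiv0$, this is the random-weight particle filter.

### 3.3. The full algorithm

A signed particle system can fail in two ways. Its total weight can come close to zero, or it can settle on a subdominant mode of the kernels. We detect both by a test every $K$ steps, using an auxiliary sample called the *probe*. The multiples of $K$ are called *checkpoints*.

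**Algorithm 2 (signed pseudo-marginal smoother).** Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$, and set $w_0^i=1/N$ and $H=0$. For $m=0,K,2K,\dots$, with $n=m+K$:

1. Start the probe from a single particle of weight $1$, drawn from $\mu_m$.
2. Propagate the main sample and the probe independently to time $n$ by Algorithm 1. Mark quantities belonging to the probe by $\circ$.
3. If
$$
S_n+S_n^\circ<R|\Omega_n|, \tag{3.1}
$$
add $\sum_i\psi_n^i/\Omega_n$ to $H$ and divide all weights of the main sample by $\sum_iw_n^i$. Otherwise, replace the main sample by a single particle of weight $1$, drawn from $\mu_n$.

Let $\mathsf T_a$ denote truncation to $[-a,a]$. At each time $n$, after Step 3 if that step is performed, the algorithm reports
$$
\phi_n^Nf=\mathsf T_R\Big(\sum_i\frac{\omega_n^if(\xi_n^i)}{\Omega_n}\Big)\quad(\|f\|_\infty\le1),\qquad
\phi_{0:n}^Nh_n=H+\mathsf T_{RK}\Big(\sum_i\frac{\psi_n^i}{\Omega_n}\Big).
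$$
Ratios with zero denominator are set to zero. The algorithm uses at most $2MN$ estimates per time step and stores $\mathcal O(N)$ particles. It does not use the constants $\lambda_n$.

## 4. Theoretical results

### 4.1. Long-term stochastic stability

**Theorem 4.1.** *Assume (H1)–(H3) and let $M>\kappa^2$. There is $R_0$, depending only on $(\kappa,c,\rho)$, and for each $R\ge R_0$ there is $K_0$, depending only on $(\kappa,c,\rho,R)$, such that the following holds for every $K\ge K_0$. For all $N\ge1$, $n\ge1$, $\|f\|_\infty\le1$ and $h_n$,*
$$
\mathbb E\big(\phi_n^Nf-\phi_nf\big)^2\le C\Big(\frac1N+\varepsilon^2\Big),\qquad
\mathbb E\big(\phi_{0:n}^Nh_n-\phi_{0:n}h_n\big)^2\le C\Big(\frac nN+\frac{n^2}{N^2}+n^2\varepsilon^2\Big),
$$
*where $C$ depends only on $(\kappa,\kappa',c,\rho,K,R)$.*

The required number of parents depends neither on $n$ and $N$ nor on the forgetting rate. In Example 1, the theorem gives a linear-cost online smoother on $\mathbb R^d$ that has no discretisation error and attains the order known for tractable, strongly mixing models.

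### 4.2. Necessity of forgetting

To compare all algorithms, we use a local minimax risk. Call an estimation scheme *$\eta$-close* to the model if, for all $n$ and $x$,
$$
\int\mathbb E\big[\big(\ell_n\langle\zeta\rangle(x,x')-\ell_n(x,x')\big)^2\big]\,\mu_{n+1}(dx')\le\eta^2\lambda_n^2 .
$$
The means $\ell_n'$ of such a scheme define a nearby model with the same $\chi$, for which the scheme is unbiased. We mark the quantities of that model by a prime.

A *procedure with budget $Q$* requests independent estimates, at most $Q$ for each time index, and then returns a number. It may choose the indices and the points adaptively and in any order. It knows $(\ell_n)$ and $\eta$, and its memory and computing time are unrestricted. It does not know which $\eta$-close scheme it is querying.

For a target $F'$ equal to $\phi_n'f$ or $\phi_{0:n}'h_n$, let
$$
\operatorname{risk}_{Q,\eta}(F')=\inf\,\sup\,\mathbb E(\text{output}-F')^2,\qquad
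\mathcal R(Q,\eta)=\sup_{n\ge1}\ \sup_{\|f\|_\infty\le1}\operatorname{risk}_{Q,\eta}(\phi_n'f).
$$
The infimum is over procedures with budget $Q$, and the supremum following it is over $\eta$-close schemes with $Z_n'\ne0$. The next theorem is our main result.

**Theorem 4.2.** *Under (H1), the following statements are equivalent.*

1. *The model forgets, that is, (H2) holds.*
2. *There are $\varepsilon_0>0$ and $C$ such that, for $\varepsilon\le\varepsilon_0$, every model with $\|\mathbf L_n'-\mathbf L_n\|\le\varepsilon|\lambda_n|$ for all $n$ has nonzero normalising constants and satisfies, for all $n$ and $h_n$,*
$$\|\phi_n'-\phi_n\|\le C\varepsilon,\qquad|\phi_{0:n}'h_n-\phi_{0:n}h_n|\le Cn\varepsilon .$$
3. *There are $\eta>0$ and $C$ such that, for all $Q$, $n$ and $h_n$,*
$$\mathcal R(Q,\eta)\le C/Q,\qquad\operatorname{risk}_{Q,\eta}(\phi_{0:n}'h_n)\le C(n/Q+n^2/Q^2).$$
4. *$\mathcal R(Q,\eta)<\infty$ for some $Q$ and some $\eta>0$.*

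*If all $\ell_n$ are nonnegative, these statements are also equivalent to the following one.*

5. *For some $\eta>0$ and $C$, the bound $\mathcal R(Q,\eta)\le C/Q$ holds for all $Q$ when only schemes with nonnegative means $\ell_n'$ are admitted.*

Statement 2 consists of the two bias bounds proved in [14] under strong mixing. The bounds in Statement 3 are attained by Algorithm 2. So if any procedure keeps its risk bounded in time, with any fixed budget, then Algorithm 2 attains the Monte Carlo rate uniformly in time.

**Remark 4.3.** The theorem concerns noisy evaluations and risks that are uniform in time. It does not address time-averaged risks, which may be more appropriate when the observations contain arbitrarily large outliers. Section 5 shows that the orders $1/Q$ and $n/Q$ cannot be improved in general, but we do not claim that the term $n^2/Q^2$ is necessary.

## 5. An exactly solvable example

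Let $\mathsf X_n=\{-1,1\}$ with $\mu_n$ uniform, and let $\ell_n\equiv p_n\equiv1$. Suppose that the estimates take the values $\pm v$, $v>1$, with mean $1$. Then (H1)–(H3) hold with $\kappa=v$ and $\varepsilon=0$. We iterate Algorithm 1 with $\tilde h_n\equiv0$ and without the test.

Let $a_M(t)$ be the expected absolute value of the average of $M$ i.i.d. signs with mean $t\in[0,1)$. Then
$$
a_M(0)=2^{1-M}\binom{M-1}{\lfloor(M-1)/2\rfloor}\sim\sqrt{\frac2{\pi M}},\qquad a_M(0)\le a_M(t)\le a_M(0)+t .
$$
The lower bound holds because the likelihood ratio of the absolute sum $k$, with respect to $t=0$, is proportional to $\cosh(k\operatorname{artanh}t)$, which is nondecreasing in $k$. The upper bound follows by coupling the signs so that each differs with probability $t/2$.

Given the past, $N\omega_{n+1}^i$ is $vS_n$ times an average of $M$ i.i.d. signs with mean $\Omega_n/(vS_n)$, and it is independent of $\xi_{n+1}^i$. Hence, as $N\to\infty$, $\Omega_n\to1$ and $S_n\to s_n$ in probability, where $s_0=1$ and
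$$
v\,a_M(0)\,s_n\;\le\;s_{n+1}=v\,s_n\,a_M\big(1/(vs_n)\big)\;\le\;v\,a_M(0)\,s_n+1 .
$$
By the central limit theorem for bounded triangular arrays, the estimate of $\phi_{n+1}f$ for $f(x)=x$ has asymptotic variance
$$
1+(v^2s_n^2-1)/M .
$$
This variance is bounded in $n$ if $v\,a_M(0)<1$. It grows exponentially if $v\,a_M(0)>1$, as it always does for $M=1$. For large $v$ the transition occurs at $M\sim(2/\pi)\kappa^2$, which is within a factor $\pi/2$ of the condition in Theorem 4.1.

The same model gives lower bounds for all procedures. Let $\eta\le1$ and $\tilde h_m(x,x')=x'$. Apply Lemma B.2 to $\ell_m'(x,x')=1+tx'$ for $m<n$, with $t=\eta/(2\sqrt{nQ})$. Since $\phi'_{0:n}h_n=nt$, we obtain
$$
\operatorname{risk}_{Q,\eta}(\phi_{0:n}'h_n)\ge\frac{\eta^2n}{32Q}.
$$
The case $n=1$ gives $\mathcal R(Q,\eta)\ge\eta^2/(32Q)$.

## Appendix A. Proof of Theorem 4.1

Multiplying $\ell_n$ and its estimates by a nonzero constant changes neither the targets nor the outputs. In Appendices A and B we therefore assume $\lambda_n=1$, so that $\|\mathbf L_n\|\le\kappa$.

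Put $\Phi_n=\phi_{0:n}h_n$ and $s^2=1/N+\varepsilon^2$. Constants $C$ depend only on $(\kappa,c,\rho)$, while constants $C'$ may also depend on $(\kappa',K,R)$. This distinction is what allows us to choose $R$ first and then $K$.

Norms of dual-valued measures and kernels are taken with respect to $|\cdot|$. We have $|ww'|\le\sqrt2|w||w'|$. If $\operatorname{Re}w\ne0$, then $w$ is invertible and $|w^{-1}|=|w|/(\operatorname{Re}w)^2$. On invertible elements, $\operatorname{lg}w=\operatorname{Du}w/\operatorname{Re}w$ satisfies $\operatorname{lg}(ww')=\operatorname{lg}w+\operatorname{lg}w'$.

### A.1. The exact dual model

Let $\bar{\mathbf L}_n$ have density $\ell_n(1+\iota\tilde h_n)$. Define $\bar\phi_n$, $\bar\lambda_n$, $\bar{\mathbf A}_{m,n}$ and $\bar{\mathbf D}_{m,n}$ from these kernels as in Sections 1 and 2, and put $\bar\Pi_nf=f-\bar\phi_nf$. Their real parts are the unbarred objects, and (2.1) remains valid. Since $\chi\bar{\mathbf L}_0\cdots\bar{\mathbf L}_{n-1}1=1+\iota\Phi_n$,
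$$
\Lambda_{m,n}:=\bar\lambda_m\cdots\bar\lambda_{n-1}=1+\iota(\Phi_n-\Phi_m).
$$

**Lemma A.1.** *For all $m\le n$,*
$$\|\bar\phi_n\|\le C,\qquad|\Phi_{n+1}-\Phi_n|\le C,\qquad\|\bar{\mathbf D}_{m,n}\|\le C\rho^{(n-m)/2},\qquad\|\bar{\mathbf A}_{m,n}\|\le C .$$

*Proof.* Taking $m=n$ in (H2) gives $\|\phi_n\|\le1+c$. For real $f$,
$$
\operatorname{Du}\bar\phi_nf=\sum_{k<n}\iint\phi_k(dx)\,\mathbf L_k(x,dx')\,\tilde h_k(x,x')\,\mathbf D_{k+1,n}f(x'),
$$
and (H2) bounds this by $C\|f\|_\infty$. Hence $\operatorname{Du}\bar\lambda_n=\operatorname{Du}(\bar\phi_n\bar{\mathbf L}_n1)$ is also bounded. This proves the first two claims.

It follows that $\bar{\mathbf D}_{k,k+1}=\mathbf D_{k,k+1}+\iota\mathbf E_k$ with $\|\mathbf E_k\|\le C$. Multiply these one-step kernels and use $\iota^2=0$. The dual part of $\bar{\mathbf D}_{m,n}$, $n>m$, is then a sum of $n-m$ terms, each of norm at most $C\rho^{n-m}$. This gives the third claim.

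Finally, $\bar{\mathbf A}_{m,n+1}1-\bar{\mathbf A}_{m,n}1=\bar{\mathbf D}_{m,n}(\bar{\mathbf A}_{n,n+1}1)$ is summable in $n$, so $\bar{\mathbf A}_{m,n}1$ is bounded. The last claim follows from $\bar{\mathbf A}_{m,n}f=\bar{\mathbf D}_{m,n}f+(\bar\phi_nf)\bar{\mathbf A}_{m,n}1$. ∎

In particular, $|\Lambda_{m,n}^{\pm1}|\le C$ when $n-m\le K$.

Fix real functions $f_n$ with $\|f_n\|_\infty\le1$. For a dual-valued measure $\nu$ on $\mathsf X_n$, define the weak seminorm
$$
[\nu]=|\nu1|+|\nu f_n|+\|\nu\bar{\mathbf L}_n\| .
$$
For $\nu$ on $\mathsf X_m$ and $n\ge m$, Lemma A.1 gives
$$
[\nu]\le C\|\nu\|,\qquad[\nu\bar{\mathbf A}_{m,n}]\le C[\nu],\qquad[\nu\bar{\mathbf D}_{m,n}]\le C\rho^{(n-m)/2}[\nu]. \tag{A.1}
$$
For $n>m$, the last two bounds follow by splitting off the factor $\bar{\mathbf L}_m$. For $n=m$, use $\nu\bar\Pi_m=\nu-(\nu1)\bar\phi_m$.

### A.2. One update

Let $M_0=\lfloor\kappa^2\rfloor+1\le M$. Fix $\delta\in(\kappa/\sqrt{M_0},1)$, depending only on $\kappa$, and assume that $K$ is so large that $(1+1/K)\kappa/\sqrt{M_0}\le\delta$. For one application of Algorithm 1, put
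$$
\Delta_{n+1}=\gamma_{n+1}-\gamma_n\bar{\mathbf L}_n,\qquad\Sigma_{n+1}=\big(S_{n+1}-\|\gamma_n\bar{\mathbf L}_n\|-\delta S_n\big)^+ .
$$

**Lemma A.2.** *Conditionally on the input sample, for every bounded $G$,*
$$
|\mathbb E\,\Delta_{n+1}G|\le C\varepsilon S_n\|G\|_\infty,\qquad
\mathbb ES_{n+1}^2\le C'S_n^2,\qquad
\mathbb E\big([\Delta_{n+1}]^2+\Sigma_{n+1}^2\big)\le C's^2S_n^2 .
$$

*Proof.* Assume $S_n>0$. For fixed $x'$, let $\mathbb E_{x'}$ denote expectation when the pairs $(J_j,\zeta_j)$ are i.i.d., with $J_j$ as in Algorithm 1 and $\zeta_j\sim\mathbf R_n(x_j,x',\cdot)$. Put
$$
T_j=\ell_n\langle\zeta_j\rangle(x_j,x')\big(1+\iota\tilde h_n(x_j,x')\big)u_j,\qquad \pi_j=p_n(x_j,x'),
$$
and let $\hat T$ and $\hat\pi$ be their averages over $j$. Then $Nw_{n+1}^i=S_n\hat T/\hat\pi$ at $x'=\xi_{n+1}^i$.

If $F$ depends on $x'$ and symmetrically on the pairs, then by exchangeability its expectation under the algorithm is
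$$
\int\mathbb E_{x'}[\pi_1F]\,\mu_{n+1}(dx')=\int\mathbb E_{x'}[\hat\pi F]\,\mu_{n+1}(dx'). \tag{A.2}
$$
Let $\bar{\mathbf L}_n^\varepsilon$ have density $\ell_n^\varepsilon(1+\iota\tilde h_n)$. Then $S_n\mathbb E_{x'}\hat T$ is the density of $\gamma_n\bar{\mathbf L}_n^\varepsilon$, so (A.2) gives $\mathbb E\gamma_{n+1}=\gamma_n\bar{\mathbf L}_n^\varepsilon$. The first claim follows from (H3).

Note that $|T_j|\le(1+1/K)|\ell_n\langle\zeta_j\rangle(x_j,x')|$. By the Cauchy–Schwarz inequality, $|\hat T|^2/\hat\pi\le M^{-1}\sum_j|T_j|^2/\pi_j$. Hence (A.2) and (H3) yield
$$
\mathbb E|Nw_{n+1}^i|^2\le4\kappa'^2S_n^2 . \tag{A.3}
$$
This proves the second claim and shows that $\operatorname{Var}S_{n+1}\le C'S_n^2/N$. Again by (A.2),
$$
\begin{aligned}
\mathbb ES_{n+1}&=S_n\int\mathbb E_{x'}|\hat T|\,\mu_{n+1}(dx')\\
&\le\|\gamma_n\bar{\mathbf L}_n^\varepsilon\|+S_n\Big(\frac1M\int\mathbb E_{x'}|T_1|^2\,\mu_{n+1}(dx')\Big)^{1/2}
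\le\|\gamma_n\bar{\mathbf L}_n\|+C\varepsilon S_n+\delta S_n .
\end{aligned}
$$
The bound on $\mathbb E\Sigma_{n+1}^2$ follows.

Finally, $\Delta_{n+1}$ differs from $\tilde\Delta=\gamma_{n+1}-\mathbb E\gamma_{n+1}$ by a measure of norm at most $C\varepsilon S_n$. Each of $\tilde\Delta1$, $\tilde\Delta f_{n+1}$ and the density of $\tilde\Delta\bar{\mathbf L}_{n+1}$ is a centred average of $N$ i.i.d. variables. By (A.3) and (H1), these variables have second moments at most $C'S_n^2$, the last in $L^2(\mu_{n+2})$. Since the $L^1(\mu_{n+2})$ norm is at most the $L^2(\mu_{n+2})$ norm, $\mathbb E[\tilde\Delta]^2\le C'S_n^2/N$. ∎

### A.3. One block

Fix a checkpoint $m$. Let $\nu$ be the weighted measure of the main sample at the start of the block, and put $z=\nu-\bar\phi_m$. By Step 3 of Algorithm 2,
$$
\nu1=1,\qquad S_m\le2R^2,\qquad[z]\le CR^2 .
$$
For $m<k\le m+K$, the quantities $\gamma_k$, $S_k$ and $\Omega_k$ refer to the sample before the next test.

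Let $\Xi$ be the sum of $[\Delta_k]+\Sigma_k$ over these $k$, for both the main sample and the probe. By Lemma A.2, conditionally on the start of the block,
$$
\mathbb E\,\Xi^2\le C's^2 . \tag{A.4}
$$
For $m\le k\le m+K$, telescoping gives
$$
X_k:=\frac{\gamma_k}{\Lambda_{m,k}}-\nu\bar{\mathbf A}_{m,k}=\sum_{j=m+1}^k\frac{\Delta_j\bar{\mathbf A}_{j,k}}{\Lambda_{m,j}},\qquad[X_k]\le C\Xi . \tag{A.5}
$$
Thus $\|\gamma_k\bar{\mathbf L}_k\|\le C([\nu]+\Xi)$. By the definition of $\Sigma_{k+1}$, we get $S_{k+1}\le\delta S_k+C([\nu]+\Xi)$. With $n=m+K$, it follows that
$$
S_n\le\delta^KS_m+C([\nu]+\Xi),\qquad|\Omega_n-\operatorname{Re}(\nu\bar{\mathbf A}_{m,n}1)|\le C\Xi . \tag{A.6}
$$
The same bounds hold for the probe.

Put
$$
U_k=\gamma_k/\Lambda_{m,k}-\bar\phi_k=z\bar{\mathbf A}_{m,k}+X_k .
$$
If the test (3.1) is passed, the error $z^+$ at the start of the next block is
$$
z^+=\frac{U_n\bar\Pi_n}{1+U_n1}=\frac{z\bar{\mathbf D}_{m,n}+X_n\bar\Pi_n}{1+U_n1}. \tag{A.7}
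$$

We now single out two kinds of favourable starting samples. Choose $r\in(0,1]$, depending only on $(\kappa,c,\rho)$, such that $[z]\le r$ implies $|z\bar{\mathbf A}_{m,n}1|\le1/4$. Call the sample *accurate* if $[z]\le r$.

Next let $G_m=\mathbf A_{m,n}1$, so that $\|G_m\|_\infty\le C$ and $\phi_mG_m=1$. The density of $\phi_m$ has $L^2(\mu_m)$ norm at most $C$: it is $1$ for $m=0$, and otherwise its norm is at most $\kappa\|\phi_{m-1}\|$. Hence $\|G_m\|_2\ge1/C$. There is therefore $c_0\in(0,1/2]$, depending only on $(\kappa,c,\rho)$, such that
$$
\mu_m(|G_m|\ge c_0)\ge c_0 . \tag{A.8}
$$
Call a sample *promising* if it is a single particle $x$ of weight $1$ with $|G_m(x)|\ge c_0$.

**Lemma A.3.** *There are $R_0$ and $K_0$ as in Theorem 4.1 such that, for $R\ge R_0$ and $K\ge K_0$, there is $\theta>0$ with the following properties on the event $\{\Xi\le\theta\}$.*

*(i) If the main sample starts accurate or promising, then the test is passed, the next sample is accurate, and $[z^+]\le[z]/2+C'\Xi$.*

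*(ii) If the probe starts promising and the test is passed, then the next sample is accurate.*

*Proof.* Take $\theta\le1$ so small that the error $C\Xi$ in the second part of (A.6) is at most $c_0/2$.

In case (i), $[\nu]\le C$ and $|\operatorname{Re}(\nu\bar{\mathbf A}_{m,n}1)|\ge c_0$. By (A.6), $|\Omega_n|\ge c_0/2$ and $S_n+S_n^\circ\le C_1+2\delta^KR^2$, where $C_1$ depends only on $(\kappa,c,\rho)$. Choose $R_0>2(C_1+1)/c_0$, and then $K_0$ such that $2\delta^{K_0}R^2\le1$. Then the test is passed.

In case (ii), $R|\Omega_n|>S_n^\circ\ge|\Omega_n^\circ|\ge c_0/2$.

In both cases, therefore, (3.1) holds and $|\Omega_n|\ge c_0/(2R)$. Consequently
$$
|(1+U_n1)^{-1}|=|\Lambda_{m,n}(\gamma_n1)^{-1}|\le CS_n/\Omega_n^2\le CR^2 .
$$
By (A.7) and (A.1), $[z^+]\le CR^2(\rho^{K/2}[z]+\Xi)$. Since $[z]\le CR^2$, all remaining claims follow by increasing $K_0$ and decreasing $\theta$. ∎

We enlarge $R_0$ if necessary so that $R_0\ge\|\phi_n\|$ and $R_0\ge|\Phi_{n+1}-\Phi_n|$ for all $n$.

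### A.4. Proof of the theorem

The errors of the two estimators are always at most $C'$ and $C'n$, respectively. The theorem is therefore trivial if $s$ is bounded away from zero. So by (A.4) we may assume that the conditional probability of $\{\Xi>\theta\}$, which is at most $C's^2$, is also at most $c_0/2$.

Index the blocks by $b\in\mathbb N$. Let $\mathcal F_b$ contain everything up to the start of block $b$, excluding the new probe. Write $z_b$ and $\Xi_b$ for the quantities of that block, and put $W_b=[z_b]+\Xi_b$.

**Lemma A.4.** *There is $\varrho<1$ such that, for all $b,j\in\mathbb N$,*
$$
\mathbb E[W_{b+j}^2\mid\mathcal F_b]\le C'\big(\varrho^j[z_b]^2+s^2\big).
$$
*Moreover, $\mathbb EW_b^2\le C's^2$.*

*Proof.* Let $I_b$ be the indicator that the sample starting block $b$ is not accurate. Whatever that sample is, (A.8) shows that with conditional probability at least $c_0/2$ the probe is promising and $\Xi_b\le\theta$. On this event, by Lemma A.3(ii), either the next sample is accurate or it is redrawn. A redrawn sample is promising with probability at least $c_0$.

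By Lemma A.3(i), the sample two blocks later is thus accurate with probability at least $c_0^2/4$. By the same lemma, an accurate sample stays accurate over a block except with probability $C's^2$. Hence
$$
\mathbb E[I_{b+1}\mid\mathcal F_b]\le I_b+C's^2,\qquad\mathbb E[I_{b+2}\mid\mathcal F_b]\le(1-c_0^2/4)I_b+C's^2 .
$$
Since $[z_{b+1}]$ is bounded, Lemma A.3(i) and (A.4) also give
$$
\mathbb E\big[[z_{b+1}]^2\mid\mathcal F_b\big]\le\tfrac12[z_b]^2+C'(I_b+s^2).
$$
The first claim follows by iterating these inequalities and using $I_b\le[z_b]^2/r^2$ and (A.4). The second follows from $\mathbb E[z_0]^2\le C/N$, which is proved as in the last paragraph of the proof of Lemma A.2. ∎

*Marginals.* Let $m=BK\le n<m+K$ and take $f_n=f$. By (A.1) and (A.5), $[U_n]\le CW_B$. Before truncation, the two ratios reported by the algorithm are
$$
\frac{\phi_nf+\operatorname{Re}U_nf}{1+\operatorname{Re}U_n1}\qquad\text{and}\qquad\Phi_n-\Phi_m+\operatorname{lg}(1+U_n1).
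$$
If $|U_n1|\le1/2$, they differ from $\phi_nf$ and $\Phi_n-\Phi_m$ by at most $C'[U_n]$, and truncation does not increase these errors. Otherwise, the truncated errors are bounded by a constant, hence again by $C'[U_n]$.

By Lemma A.4, both errors have second moment at most $C's^2$. This proves the first bound of the theorem. For the second, it remains to bound $H_B-\Phi_{BK}$, where $H_b$ is the value of $H$ at the start of block $b$.

*Additive functionals.* Write $U^{(b)}$ and $X^{(b)}$ for the values of $U_k$ and $X_k$ at the end of block $b$. Define remainders $r_b$ and $r_b'$ by
$$
z_{b+1}=U^{(b)}\bar\Pi_{(b+1)K}+r_b,\qquad
H_{b+1}-H_b=\Phi_{(b+1)K}-\Phi_{bK}+\operatorname{Du}(U^{(b)}1)+r_b' .
$$
If $W_b$ is below a sufficiently small constant, then the sample is accurate, $\Xi_b\le\theta$ and $|U^{(b)}1|\le1/2$. The test is then passed, and (A.7) and the formula for $\operatorname{lg}$ show that both remainders are at most $C'W_b^2$. Otherwise they are at most $C'(1+W_b)$, because $[z_{b+1}]$ and $H_{b+1}-H_b$ are bounded. In all cases,
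$$
[r_b]+|r_b'|\le C'q_b,\qquad q_b:=\min(W_b,W_b^2).
$$

Put $\bar G_b=\bar{\mathbf A}_{bK,BK}1$, so that $\bar\phi_{bK}\bar G_b=1$. Then
$$
z_{b+1}\bar G_{b+1}=z_b\bar G_b+(X^{(b)}+r_b)\bar G_{b+1}-U^{(b)}1 .
$$
Sum over $b<B$ and use $z_B\bar G_B=z_B1=0$. This gives
$$
H_B-\Phi_{BK}=\operatorname{Du}\Big(z_0\bar G_0+\sum_{b<B}X^{(b)}\bar G_{b+1}\Big)+\sum_{b<B}\big(\operatorname{Du}(r_b\bar G_{b+1})+r_b'\big). \tag{A.9}
$$
The variable $X^{(b)}\bar G_{b+1}$ is $\mathcal F_{b+1}$-measurable. By (A.5) and Lemma A.2, given $\mathcal F_b$ it has mean at most $C'\varepsilon$ in norm and second moment at most $C's^2$. By orthogonality of martingale increments, the first term of (A.9) has second moment at most $C'\big((B+1)s^2+B^2\varepsilon^2\big)$.

By (A.1), the second term is at most $C'\sum_{b<B}q_b$. Both $\mathbb Eq_b$ and $\mathbb Eq_b^2$ are at most $\mathbb EW_b^2\le C's^2$. Moreover, $q_b$ is $\mathcal F_{b+1}$-measurable and $[z_{b+1}]$ is bounded. So Lemma A.4 gives
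$$
\mathbb E[q_bq_{b+j}]\le C's^2(\varrho^j+s^2),\qquad j\ge1 .
$$
Hence $\mathbb E(\sum_{b<B}q_b)^2\le C'(Bs^2+B^2s^4)$. Since $B\le n$ and $s^4\le2/N^2+2\varepsilon^2$, the theorem follows. ∎

## Appendix B. Proof of Theorem 4.2

### B.1. Sufficiency

**Lemma B.1.** *Assume (H1) and (H2). Then Statement 2 holds. Moreover, for small $\varepsilon$ the perturbed models satisfy $|\lambda_n'-1|\le C\varepsilon$ and (H2), with constants depending only on $(\kappa,c,\rho)$.*

*Proof.* Use the dual model with $K=1$, and put $e_m=\bar\phi_m'-\bar\phi_m$, so that $e_0=0$. Fix a large integer $k$, to be chosen below. Terms $\mathcal O(\varepsilon)$ may depend on $k$.

Suppose that $\bar\phi_m'$ is defined and $\|e_m\|\le1$. For $j\le k$,
$$
\bar\phi_m'\bar{\mathbf L}_m'\cdots\bar{\mathbf L}_{m+j-1}'/\Lambda_{m,m+j}=\bar\phi_{m+j}+U,\qquad U=e_m\bar{\mathbf A}_{m,m+j}+\mathcal O(\varepsilon).
$$
If $\|e_m\|$ and $\varepsilon$ are small enough, then $|U1|\le1/2$. In that case $Z_{m+j}'\ne0$ and $e_{m+j}=U\bar\Pi_{m+j}/(1+U1)$. By Lemma A.1,
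$$
\|e_{m+j}\|\le C\rho^{j/2}\|e_m\|+\mathcal O(\varepsilon),
$$
with $C$ independent of $k$.

Choose $k$ such that $C\rho^{k/2}\le1/2$ and $c\rho^k\le1/4$. Induction gives $\|e_m\|=\mathcal O(\varepsilon)$, first along multiples of $k$ and then for all $m$. Therefore $\bar\lambda_n'=\bar\lambda_n+\mathcal O(\varepsilon)$. Summing $\operatorname{lg}\bar\lambda_m'-\operatorname{lg}\bar\lambda_m$ over $m<n$ gives $|\Phi_n'-\Phi_n|=\mathcal O(n\varepsilon)$.

Finally, $\|\mathbf D_{m,m+j}'-\mathbf D_{m,m+j}\|=\mathcal O(\varepsilon)$ for all $m$ and all $j\le k$. So $\|\mathbf D_{m,m+k}'\|\le1/2$ for small $\varepsilon$, and (2.1) yields (H2) for the perturbed model. ∎

This proves $1\Rightarrow2$.

For $1\Rightarrow3$, take $\eta$ small. An $\eta$-close scheme has $\|\mathbf L_n'-\mathbf L_n\|\le\eta$. By Lemma B.1, its model satisfies (H1)–(H3) with $p_n\equiv1$, $\varepsilon=0$ and constants that do not depend on the scheme. Apply Theorem 4.1 with $N=\lfloor Q/(2M)\rfloor$. If $Q<2M$, return $0$, which suffices by Lemma A.1.

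The implications $3\Rightarrow4$ and $3\Rightarrow5$ are immediate.

### B.2. Necessity

Call $(\ell_m')$ an *$r$-perturbation up to time $n$* if $Z_n'\ne0$, $\ell_m'=\ell_m$ for $m\ge n$, and, for $m<n$,
$$
\ell_m'(x,x')=\ell_m(x,x')+t_ma_m(x)b_m(x'),\qquad\|a_m\|_\infty\le1,\quad\|b_m\|_2\le1,\quad\sum_{m<n}t_m^2\le r^2 .
$$

**Lemma B.2.** *Let $r=\eta/(2\sqrt Q)$. Let $F$ and $F'$ be the values of a target at time $n$ under the model and under an $r$-perturbation up to time $n$. Then the minimax risk for this target is at least $(F'-F)^2/8$. If both models are nonnegative, this remains true when only nonnegative means are admitted.*

*Proof.* Consider two schemes that are exact for $m\ge n$ and return, for $m<n$,
$$
\ell_m(x,x')+Ya_m(x)b_m(x').
$$
Here $Y$ is Gaussian with variance $\eta^2/4$. Its mean is $0$ in the first scheme and $t_m$ in the second. Both schemes are $\eta$-close.

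Under both schemes, the output of a procedure is the same function of its own randomness and of $Q$ independent copies of $Y$ for each $m<n$. The Kullback–Leibler divergence between the two laws of these copies is $2Q\sum_mt_m^2/\eta^2\le1/2$. By Pinsker's inequality, the two laws of the output have common mass at least $1/2$.

Since $(y-F)^2+(y-F')^2\ge(F'-F)^2/2$ for every $y$, the two risks sum to at least $(F'-F)^2/4$. ∎

Statement 2 implies the following property directly. Statement 4 implies it by Lemma B.2.

**(P)** There are $r\in(0,1)$ and $d<\infty$ such that, for all $n$, every $r$-perturbation up to time $n$ satisfies $\|\phi_n'-\phi_n\|\le d$.

We show in four steps that (P) implies (H2). From now on, $C$ depends only on $(\kappa,r,d)$.

*Step 1: the marginals are bounded.* For $n\ge1$, add the constant $r$ to $\ell_{n-1}$. Then $\phi_n'-\phi_n=r(\mu_n-\phi_n)/(1+r)$. So (P) gives $\|\phi_n\|\le C$.

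*Step 2: the products are bounded.* Fix $m$ and $b$ with $\|b\|_2\le1$, and put $e_k=(b\mu_{m+1})\mathbf A_{m+1,k}$ for $k>m$. Adding $t\,b(x')$ to $\ell_m(x,x')$ changes the unnormalised marginal at time $k$ to $\phi_k+te_k$. By (P) and continuity in $t$,
$$
|t|\,\|e_k-(e_k1)\phi_k\|\le d\,|1+t\,e_k1|,\qquad|t|\le r . \tag{B.1}
$$
If $|e_k1|<1/r$, taking $t=r$ and using Step 1 gives $\|e_k\|\le C$.

Suppose that there is a first $k$ with $|e_k1|\ge1/r$. Then $k>m+1$, so $|e_k1|\le\kappa\|e_{k-1}\|\le C$. Taking $t=-1/(e_k1)$ in (B.1) shows that $e_k=(e_k1)\phi_k$. Hence $e_j=(e_k1)\phi_j$ for all $j\ge k$.

In every case, $\sup_k\|e_k\|\le C$. Choosing $b=\ell_m(x,\cdot)/\kappa$ gives
$$
\beta:=\sup_{m\le n}\|\mathbf A_{m,n}\|\le C .
$$

*Step 3: the sensitivities are square summable.* The marginal $\phi_n'$ depends nonlinearly on a general perturbation. We construct one whose effect is exactly linear.

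Fix $n\ge1$ and $f$ with $\|f\|_\infty\le1$. Put
$$
G_k=\mathbf A_{k,n}1,\qquad F_k=\mathbf D_{k,n}f,\qquad\sigma^2=\sum_{k=1}^n\|F_k\|_2^2,
$$
and assume $\sigma>0$. Note that $\phi_kG_k=1$ and $\phi_kF_k=0$.

For $1\le k\le n$, let $u_k$ be the density of $\phi_k$. It satisfies $\|u_k\|_2\le\kappa\|\phi_{k-1}\|\le\kappa\beta$. The function $v_k=F_k-\mu_k(F_kG_k)\,u_k$ then satisfies
$$
\mu_k(v_kG_k)=0,\qquad\mu_k(v_kF_k)=\|F_k\|_2^2,\qquad\|v_k\|_2\le(1+\kappa\beta^2)\|F_k\|_2 .
$$
Define
$$
\ell_{k-1}'(x,x')=\ell_{k-1}(x,x')+\tau\,G_{k-1}(x)\,v_k(x'),\qquad\tau=\frac r{\beta(1+\kappa\beta^2)\sigma},
$$
and put $\nu_k=\chi\mathbf L_0'\cdots\mathbf L_{k-1}'$. We have $\nu_0G_0=1$, $\nu_0F_0=0$ and
$$
\nu_k=\nu_{k-1}\mathbf L_{k-1}+\tau\,(\nu_{k-1}G_{k-1})\,v_k\mu_k .
$$
By induction, $\nu_kG_k=1$ and $\nu_kF_k=\nu_{k-1}F_{k-1}+\tau\|F_k\|_2^2$.

In particular $Z_n'=\nu_nG_n=1$. By the choice of $\tau$, we have constructed an $r$-perturbation up to time $n$, and
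$$
\phi_n'f-\phi_nf=\nu_nF_n=\tau\sigma^2 .
$$
Now (P) yields $\sigma\le d\beta(1+\kappa\beta^2)/r$.

*Step 4: exponential decay.* By (H1), $\|F_{k-1}\|_\infty\le\kappa\|F_k\|_2$. Also $\|F_n\|_\infty\le1+\|\phi_n\|$. So there is $V<\infty$ such that
$$
\sum_{k=0}^n\|\mathbf D_{k,n}f\|_\infty^2\le V^2\|f\|_\infty^2\qquad\text{for all }n\text{ and }f . \tag{B.2}
$$
In particular, $\|\mathbf D_{m,k}\|\le V$ for all $m\le k$. By (2.1), $\|\mathbf D_{m,n}f\|_\infty\le V\|\mathbf D_{k,n}f\|_\infty$ for $m\le k\le n$. Squaring and summing over $k$ gives
$$
(n-m+1)\,\|\mathbf D_{m,n}\|^2\le V^4 .
$$
Thus $\|\mathbf D_{m,n}\|\le1/2$ once $n-m\ge4V^4$, and (2.1) gives (H2). This proves $2\Rightarrow1$ and $4\Rightarrow1$.

*Nonnegative models.* It remains to prove $5\Rightarrow1$. Here $\|\phi_n\|=1$. Fix $n$ and $f$ as in Step 3. Let $F_k^\pm$ be the positive and negative parts of $F_k$, and put $\sigma_\pm^2=\sum_{k=1}^n\|F_k^\pm\|_2^2$.

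If $\sigma_\pm>0$, add $rF_k^\pm(x')/\sigma_\pm$ to $\ell_{k-1}(x,x')$ for $1\le k\le n$, where $r=\eta/(2\sqrt Q)$. This is a nonnegative $r$-perturbation up to time $n$. As $Q\to\infty$ with $n$ fixed,
$$
\phi_n'f-\phi_nf=\pm r\sigma_\pm+\mathcal O(r^2).
$$
Lemma B.2 gives $\eta^2\sigma_\pm^2\le32C$, where $C$ is the constant of Statement 5. So $\sigma^2=\sigma_+^2+\sigma_-^2$ is bounded uniformly in $n$ and $f$, and Step 4 applies. ∎

## Appendix C. Proof of Proposition 2.1

We may take $\sigma_+=1$. Put $\theta=\sigma_{1/2}/4$, and fix $\alpha\le\theta/2$ such that $4\alpha^{1/4}\le\theta^2/2$. Let $\mathsf C_n$ be the sets for this $\alpha$, and put $\sigma=\sigma_\alpha$. Constants $C$ below depend only on $\theta$, $\alpha$ and $\sigma$.

Each $\mathsf C_n$ meets the corresponding set for $\alpha=1/2$ in measure at least $1/4$. By restricting the intermediate states to these intersections, we see that the density of $\mathbf L_m\cdots\mathbf L_{j-1}$ is at least $\sigma^2\theta^{j-m}$ on $\mathsf C_m\times\mathsf C_j$.

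Fix $n$, and put $G_m=\mathbf L_m\cdots\mathbf L_{n-1}1$ and $t_j=\mu_j(1_{\mathsf C_j}G_j)$. Since $\sup G_m\le t_{m+1}+\alpha\sup G_{m+1}$,
$$
\sup G_m\le\sum_{j=m+1}^n\alpha^{j-m-1}t_j+\alpha^{n-m}.
$$
On the other hand, $\inf_{\mathsf C_m}G_m\ge\sigma^2\theta^{j-m}t_j$ for $m<j\le n$, and $t_n\ge1/2$. Hence $\sup G_m\le C\inf_{\mathsf C_m}G_m$.

The same argument in reversed time applies to the density of $\chi\mathbf L_0\cdots\mathbf L_{m-1}$, and it gives $\phi_m(\mathsf C_m)\ge1/C$. Therefore, with $k=n-m$,
$$
\phi_mG_m\ge\sup G_m/C,\qquad\phi_mG_m\ge\theta^k/C . \tag{C.1}
$$
The case $k=1$ proves $\inf_m\lambda_m>0$, and hence (H1).

Now let $\|f\|_\infty\le1$ and $k\ge1$. Let $\Gamma$ be the result of applying $(\mathbf L_m\otimes\mathbf L_m)\cdots(\mathbf L_{n-1}\otimes\mathbf L_{n-1})$ to the function $f(x)-f(\tilde x)$. Then
$$
\mathbf D_{m,n}f(x)=(\phi_mG_m)^{-2}\int\phi_m(d\tilde x)\,\Gamma(x,\tilde x).
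$$
Call step $j$ of a pair of paths *good* if both paths are in $\mathsf C_j$ at time $j$ and in $\mathsf C_{j+1}$ at time $j+1$.

The product kernels preserve antisymmetry, and antisymmetric functions integrate to zero over $\mathsf C_{j+1}^2$. We may therefore subtract $\sigma^2$ from the product density at every good step without changing $\Gamma$. This leaves the density nonnegative and multiplies it by at most $1-\sigma^2$.

Pairs of paths with at least $k/2$ good steps thus contribute at most $2(1-\sigma^2)^{k/2}(\sup G_m)^2$ to $|\Gamma|$. Every other pair has at least $k/4-1/2$ of its $2k$ integration variables outside the sets $\mathsf C_j$. Those pairs contribute at most $2\cdot4^k\alpha^{k/4-1/2}$. By (C.1) and the choice of $\alpha$,
$$
\|\mathbf D_{m,n}\|\le C\big((1-\sigma^2)^{k/2}+2^{-k}\big).
$$
Since also $\|\mathbf D_{n,n}\|\le2$, (H2) follows. ∎
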